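# Excess Scaling Without Distance Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum flow algorithm of Ahuja and Orlin sends min{e_i, r_ij, Δ − e_j} units on an arc chosen with the help of distance labels, and halves Δ from time to time. We show that the labels can be discarded. Consider a network with n nodes, m arcs, and source arc capacities at most U. Give the source a nominal excess of Δ/2, make the same push on *uniformly random* arcs, and halve Δ after every Θ(nm²) pushes. Except with probability e^(−m) per halving, the preflow approaches the set of maximum flows at a geometric rate. For integer capacities, O(nm² log(nU)) pushes and an ordinary rounding step then give an exact maximum flow. The interval Θ(nm²) between halvings is optimal for this algorithm in the worst case, at every density.

The term Δ − e_j is essential. Without it, uniformly random pushes need exponential time, and every order chosen independently of the capacities needs n^(Ω(log n)) pushes, on some acyclic networks with 0–1 capacities.

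---

A preflow-push algorithm repeatedly decides where to push and how much. Karzanov [1974] decided where by means of layered networks, and Goldberg and Tarjan [1988] by means of distance labels. Both push greedily, sending the smaller of the excess and the residual capacity. Ahuja and Orlin [1989] kept the labels and added restraint: a push may not raise the receiver's excess above a scale parameter Δ. In their work, and in its development by Ahuja, Orlin and Tarjan [1989] and Orlin and Gong [2019], restraint speeds up a method that the labels have already made polynomial.

We ask what restraint achieves alone. Call an algorithm *blind* if it fixes its list of pushes before seeing the capacities, knowing only the graph and U. It has no labels and never searches for an active node or an admissible arc. Can such an algorithm be polynomial? We have not found this question in the literature. The answer is no for greedy pushes and yes for restrained pushes, as Table 1 records.

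| # | Due to | Choice of arc | Amount sent | Number of steps |
|---|---|---|---|---|
| 1 | Goldberg and Tarjan [1988] | labels | greedy | O(n²m) |
| 2 | Ahuja and Orlin [1989] | labels | restrained | O(nm + n² log U) |
| 3 | Ahuja, Orlin and Tarjan [1989] | labels | restrained | O(nm + n² √(log U)) |
| 4 | Ene, Nguyen and Végh [2017] | random | equalizing | O(n²m log(nU)) |
| 5 | Theorem 1 | random | greedy | 2^(Ω(n)) |
| 6 | Theorem 2 | any blind order | greedy | n^(Ω(log n)) |
| 7 | Theorem 3, Corollary 1 | random | restrained | O(nm² log(nU)) |

**Table 1.** Bounds for integer capacities. Methods 4 and 7 are randomized and end by rounding a fractional solution.

The closest earlier methods without labels move flow so as to *equalize* the excesses at the ends of an arc. Awerbuch and Leighton [1993] obtained approximation schemes in this way. The random coordinate descent method of Ene and Nguyen [2015], specialized to graphs, equalizes across a random edge. Row 4 gives its improved analysis, which matches row 7 on sparse networks and is better on dense ones. These methods decrease the sum of the squared excesses at every step. A restrained push does the opposite: given ample capacity, it leaves two excesses in [0, Δ] as unequal as possible.

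Orders fixed in advance have also been studied for shortest paths (Eppstein [2023]). Hertrich and Sering [2023] compute maximum flows without branching, but use auxiliary registers. Our subject is the power of the push itself, and we claim no new running time for the maximum flow problem, which Chen et al. [2022] solve in almost linear time for polynomially bounded integer capacities.

Our upper bound starts from an identity: although restrained pushes are nonlinear, the difference between the two opposite pushes on an uncapacitated edge is a difference of node pressures. For excesses in {0, Δ}, this is a familiar property of the symmetric exclusion process of Spitzer [1970]. We show that capacities disturb its consequences by only O(Δ²) per arc. The rest of the argument follows the pattern of subgradient methods with geometrically decreasing steps (Goffin [1977]), with the exponential drift method of Hajek [1982].

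## 1. Notation

Let G = (N, A) be a connected network with source s and sink t. The other nodes are *internal*. The reversal of each arc belongs to A, and the two arcs together form an *edge*. There are no parallel arcs. We put n = |N| and m = |A|, so that m ≥ n. Capacities u_ij are non-negative reals, and U > 0 bounds the capacities of the arcs leaving s. Other arcs may have infinite capacity.

We work with net flows, so x_ij = −x_ji and x_ij ≤ u_ij. The *residual capacity* is r_ij = u_ij − x_ij. The *excess* e_i of an internal node is its net inflow, and the *value* v is the net inflow of t. We call x a *preflow* if v and all excesses are non-negative, and a *flow* if moreover all excesses are zero. Let v* be the maximum flow value. By considering a minimum cut, v ≤ v* for every preflow.

We use two measures of the error of a preflow:

$$\Gamma=(v^*-v)+\sum_{i\ \mathrm{internal}}e_i,\qquad D=\min\{\|x-x^*\|:\ x^*\text{ is a maximum flow}\}.$$

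The norm is Euclidean, with one coordinate per edge. We write a⁺ for max{a, 0}, and log for the logarithm to base 2.

## 2. Blind Push Algorithms

Our algorithms have a single operation.

**PUSH(i, j, Δ).** Send δ_ij = min{e_i, r_ij, (Δ − e_j)⁺} units from i to j. In this formula, e_t stands for 0 and e_s stands for Δ/2.

The convention at s takes over the role of the source's distance label: it lets the source both issue flow and take it back. We call Δ the *cap*. A *greedy* push has cap ∞. It sends min{e_i, r_ij}, with e_s = ∞. Every push preserves the preflow conditions.

A *blind program* is a list of pushes, possibly drawn at random, that depends only on G and U. It is executed from x = 0.

In this section we show that blind greedy programs are slow. A *single-unit network* has capacities in {0, 1}, no directed cycle of arcs of capacity 1, and exactly one arc of capacity 1 leaving s. Multiplying all capacities by a constant only rescales a greedy execution, so the bounds below do not depend on the capacities being small.

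**Lemma 1.** On a single-unit network, pushes with caps at least 2 keep x equal to one unit of flow along a path from s, possibly empty. Until the path reaches t, a push on an arc of capacity 1 leaving its end extends it, a push on the reversal of its last arc shortens it, and every other push does nothing.

**Proof.** If the path is empty, only the source can send, and it sends one unit on its one usable arc. Otherwise no residual arc leaves s, and the only excess is the unit at the end of the path. The residual arcs leaving that node are those listed. By acyclicity, the forward ones lead off the path. A cap of at least 2 never reduces a push below one unit. ■

**Theorem 1.** For each k ≥ 2 there is a single-unit network with 3k + 2 nodes and v* = 1 with the following property. If T pushes with caps at least 2 are made on independent uniformly random arcs, then flow reaches t with probability at most (3/4)^k + T/(2^k − 1).

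**Proof.** Take a path from s to t with k internal nodes, called the spine. Add k levels of two nodes each, with all four arcs from each level to the next, and arcs from every spine node to both nodes of level 1. These arcs have capacity 1, and their reversals have capacity 0.

When the unit moves, it takes a uniformly random residual arc leaving its node. From a spine node it enters level 1 with probability 1/2. From levels 1, …, k − 1 it advances with probability 2/3. By the gambler's ruin formula, it goes from level 1 to level k before regaining the spine with probability at least 1/2. Considering its first visits to the k spine nodes, it reaches t before level k with probability at most (3/4)^k.

Each departure from level k reaches the spine before returning with probability 1/(2^k − 1), and there are at most T departures. ■

A carefully designed order can avoid this particular trap. To treat all orders we use a lower bound for graph automata.

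A deterministic *node-named jumping automaton* (Poon [1993]) works on directed graphs with ν named nodes, in which the arcs leaving each node are numbered. It has q states and p pebbles, initially at the start node. Each move is an arbitrary function of the state and the names of the pebbled nodes. The move changes the state, and either walks a pebble along the outgoing arc with a chosen number or jumps one pebble to another. The *space* is S = p log ν + log q.

**Theorem A** (Edmonds, Poon and Achlioptas [1999]). Fix η > 0. Any such automaton that decides directed s–t connectivity on ν-node graphs in space S = O(ν^(1−η)) takes 2^(Ω(log²(ν/S))) moves in the worst case.

**Theorem 2.** For infinitely many n there is an n-node graph with the following property. Suppose a blind program has length at most T, has all caps at least 2, and delivers flow to t with probability at least 1/2 on every single-unit network on this graph with v* = 1. Then T = n^(Ω(log n)).

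**Proof.** Let ℓ = ⌈√ν⌉. The graph consists of s, t, and nodes (a, k) for 1 ≤ a ≤ ν and 0 ≤ k ≤ ℓ. It has all arcs from s to layer 0, from each layer to the next, and from layer ℓ to t, together with their reversals. Thus n = Θ(ν^(3/2)).

There are at most 2^(n²) single-unit networks on this graph. By the union bound, we can fix n² + 1 samples of the program so that every such network with v* = 1 is served by at least one sample.

Let H be a directed graph on ν nodes, and let ρ be a relation on its nodes. A *tester* for ρ is an automaton routine that is given a pebble on a and the name b. It decides whether aρb, and if so it places a pebble on b. The relation ρ₀, meaning "equal or joined by an arc," has a tester that tries the outgoing arcs with a spare pebble in O(ν) moves.

We convert a tester for ρ into one for its ℓ-fold composition ρ^ℓ. Given a and b, assign capacity 1 to the arc from s to (a, 0), to the arc from (b, ℓ) to t, and to each arc from (c, k) to (c′, k + 1) with cρc′. Assign capacity 0 elsewhere. This is a single-unit network, and v* = 1 exactly when aρ^ℓb.

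Simulate each sample from x = 0. Represent the path of Lemma 1 by one pebble per layer, and keep its length and the program counter in the state. A push is simulated by inspecting the names under the last two pebbles and calling the tester for ρ at most once. Accept if some sample reaches t. In that case a pebble lies on b.

Two applications of this construction give a tester for the ℓ²-fold composition of ρ₀, which is reachability in H. It makes O((n²T)²ν) moves and uses space O(√ν log ν + log T). If log T > √ν, we are done. Otherwise the space is O(ν^(2/3)), and Theorem A gives T = 2^(Ω(log² ν)). ■

## 3. The Scaling Algorithm

We now let the cap decrease through the powers of two, and allow it to fall below 1. The parameters are the number K of scaling iterations and the number T of pushes in each.

```
algorithm BLIND-SCALING;
begin
    x := 0;  Δ := 2^⌈log U⌉;
    repeat K times begin
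        repeat T times begin
            draw (i, j) uniformly at random from A;
            PUSH(i, j, Δ);
        end;
        Δ := Δ/2;
    end;
end;
```

The algorithm makes no test before halving Δ, so some excesses may exceed the new cap. Such a node receives nothing until its excess falls below Δ.

The network of Theorem 1 suggests why a cap should help. A region that is easy to enter and hard to leave can capture the whole flow of a greedy algorithm. Under a cap it stops accepting flow once each of its nodes holds Δ. The next section turns this observation into a bound.

## 4. Complexity of the Algorithm

We first show that T = O(nm²) suffices, and then that T = Ω(nm²) is necessary. Define

$$p_i=\min\{e_i,\Delta\},\qquad a_{ij}=\min\{e_i,(\Delta-e_j)^+\}.$$

We call p_i the *pressure* at i, so p_s = Δ/2 and p_t = 0. The amount pushed is δ_ij = min{a_ij, r_ij} ≤ Δ.

**Lemma 2.** For every arc, a_ij − a_ji = p_i − p_j.

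**Proof.** We have a_ij = min{p_i, Δ − p_j} = p_i − (p_i + p_j − Δ)⁺. The subtracted term is symmetric in i and j. ■

**Lemma 3.** Every preflow satisfies D ≤ √n Γ.

**Proof.** Decompose x into cycles and simple paths from s. Removing the paths that end at internal nodes, whose total weight is Σe_i, leaves a flow of value v. Adding simple augmenting paths of total weight v* − v then gives a maximum flow. A simple path of unit weight has norm at most √n, and the triangle inequality completes the proof. ■

The next lemma says that, on average, a push points toward every maximum flow once Γ exceeds mΔ.

**Lemma 4.** Let x be a preflow, let x* be a maximum flow, and put z = x − x*. Then

$$\sum_{(i,j)\in A}z_{ij}\,\delta_{ij}\ \le\ -\frac{\Delta\Gamma}{2}+\frac{m\Delta^2}{2}.$$

**Proof.** We first remove the capacities. If δ_ij < a_ij, then δ_ij = r_ij. Since x*_ij ≤ u_ij, we have −z_ij ≤ r_ij, and therefore

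$$z_{ij}(\delta_{ij}-a_{ij})\le r_{ij}(a_{ij}-r_{ij})\le \Delta^2/4 .$$

Thus every arc satisfies z_ij δ_ij ≤ z_ij a_ij + Δ²/4.

Next, antisymmetry of z and Lemma 2 give

$$\sum_{(i,j)\in A}z_{ij}a_{ij}=\frac12\sum_{(i,j)\in A}z_{ij}(p_i-p_j)=\sum_{i\in N}p_i\sum_j z_{ij}.$$

Let E be the total internal excess. The inner sum is −e_i at an internal node and E + v − v* at s, while p_t = 0. Also p_i e_i ≥ Δe_i − Δ²/4, both when e_i ≤ Δ and when e_i > Δ. Hence

$$\sum_{(i,j)\in A}z_{ij}a_{ij}\le\frac\Delta2(E+v-v^*)-\Delta E+\frac{n\Delta^2}4=-\frac{\Delta\Gamma}2+\frac{n\Delta^2}4 .$$

Add the m corrections of Δ²/4 and use n ≤ m. ■

**Lemma 5.** Put λ = 1/(40√n Δ). If one uniformly random push changes D to D′, then

$$\mathbb E\,e^{\lambda D'}\le\Big(1-\frac1{320\,nm}\Big)e^{\lambda D}+e^{m/10+1/40}.$$

**Proof.** *Case 1: D < 4m√n Δ.* Since D′ ≤ D + Δ, we have λD′ ≤ m/10 + 1/40.

*Case 2: D ≥ 4m√n Δ.* Let x* be the maximum flow nearest to x, and let z = x − x*. If arc (i, j) is drawn, then

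$$D'\le\sqrt{D^2+2z_{ij}\delta_{ij}+\delta_{ij}^2}\le D+\xi,\qquad \xi=\frac{z_{ij}\delta_{ij}}{D}+\frac{\delta_{ij}^2}{2D}.$$

By Lemmas 4 and 3,

$$\mathbb E\,\xi\le-\frac{\Delta\Gamma}{2mD}+\frac{\Delta^2}{D}\le-\frac{\Delta}{2m\sqrt n}+\frac{\Delta}{4m\sqrt n}=-\frac{\Delta}{4m\sqrt n}.$$

The sum of z_ij² over all arcs is 2D², so

$$\mathbb E\,\xi^2\le\frac{4\Delta^2}{m}+\frac{\Delta^4}{2D^2}\le\frac{5\Delta^2}{m}.$$

Finally |ξ| ≤ 2Δ, so |λξ| ≤ 1 and e^(λξ) ≤ 1 + λξ + λ²ξ². It follows that

$$\mathbb E\,e^{\lambda\xi}\le 1-\frac1{160\,nm}+\frac1{320\,nm}=1-\frac1{320\,nm}.\qquad ■$$

**Theorem 3.** Let Q ≥ m and T ≥ 640nmQ. With probability at least 1 − K·e^(m+6−Q), each of the K scaling iterations ends with D ≤ 40Q√n Δ, where Δ is the cap of that iteration.

**Proof.** Suppose an iteration starts with λD ≤ 2Q. Applying Lemma 5 T times, at its end we have

$$\mathbb E\,e^{\lambda D}\le e^{2Q-T/(320nm)}+320\,nm\,e^{m/10+1/40}\le 1+329\,e^{m}\le e^{m+6}.$$

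Here we used nm ≤ m² ≤ e^(0.9m). By Markov's inequality, the iteration ends with λD ≤ Q except with probability e^(m+6−Q). Halving Δ doubles λ, so the next iteration again starts with λD ≤ 2Q.

Initially Γ = v* ≤ nU and Δ ≥ U. Lemma 3 gives λD ≤ n/40 ≤ 2Q, which starts the induction. ■

With Q = 2m + 6 we may take T = O(nm²), and the failure probability is at most Ke^(−m).

We turn to the lower bound. Two effects multiply in the network below. A dense cut keeps the pressure beyond it low, because flow that has crossed has many ways back. A long path beyond the cut then carries only a small current at that pressure.

Let w ≥ 4 and U ≥ w be powers of two, and let L ≥ w. The internal nodes are a set I of size 16w, a set J of size w, and nodes q_1, …, q_L. Edges join s to all of I, all of I to all of J, and all of J to q_1. Further edges form the path q_1, …, q_L, t. Arcs from s to I have capacity U, and arcs from I to J have capacity U/w. All other arcs have infinite capacity. (Capacity (2T + 1)U would serve equally well, since at most 2TU units are ever pushed.) Then

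$$n=17w+L+2,\qquad m=32w^2+34w+2L,\qquad v^*=16wU .$$

Let P_I and P_J be the total pressures on I and J. Call a state *crowded* if P_I > 15wΔ.

**Lemma 6.** In the iteration with cap Δ, the expected number of pushes made from crowded states is at most 5mU/Δ + T/w.

**Proof.** Let X = P_I + P_J, and let Z be the sum of e_i − p_i over I ∪ J. Put

$$Y=(X-11w\Delta)^+,\qquad \Psi=Y^2+12w\Delta Z .$$

Suppose a push changes the total excess X + Z by θ. It cannot increase Z, so it lowers Z by some ζ ≥ 0 and changes X by θ + ζ. Changing X by θ increases Y² by at most 2Yθ + θ². The further change by ζ increases Y² by at most 12wΔζ, because X never exceeds 17wΔ. Thus Ψ increases by at most 2Yθ + θ².

We have |θ| ≤ Δ, and θ = 0 except on the 34w arcs between I ∪ J and {s, q_1}. Arcs into s have infinite capacity, so Lemma 2 shows that the sum of θ over all arcs is at most

$$\sum_{i\in I}(\Delta/2-p_i)+w\Delta=9w\Delta-P_I .$$

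If Y > 0, then P_I > 10wΔ and this quantity is negative. In a crowded state it is at most −6wΔ, and Y ≥ 4wΔ. The expected change of Ψ is therefore at most 34wΔ²/m in any state, and at most (34wΔ² − 48w²Δ²)/m in a crowded one.

No excess ever exceeds U, so the iteration starts with Ψ ≤ 12wΔ(X + Z) ≤ 204w²ΔU. Summing the expected changes and using Ψ ≥ 0 gives the result. ■

Let α = 1/(w²L) and γ = (1 − α)/(L + 1/w), so that γ ≤ 1/L. Define weights h = 1 − α on J, h = γ(L + 1 − k) at q_k, and h = 0 at t. Let R be the total residual capacity from I to J, and define

$$F=R+\sum_{i\in J\cup\{q_1,\dots,q_L\}}h_ie_i .$$

With all weights replaced by 1, this expression equals v* − v. Hence R ≤ F ≤ v* − v. Initially F = 16wU.

**Lemma 7.** Let χ be 1 in a crowded state and 0 otherwise. If one random push changes F to F′, then

$$\mathbb E(F'-F)\ge-\frac{\alpha}{m}\min\{F,\,16w^2\Delta\}-\frac{\Delta\chi}{mL},\qquad \mathbb E(F'-F)^2\le\frac{3\Delta^2}{mL}.$$

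**Proof.** We sum the change in F over the m arcs, in three groups.

A push of δ units from I to J changes F by −αδ. These pushes total at most min{R, 16w²Δ}, which accounts for the first term.

Next consider the edges among J, q_1, …, q_L, t. By Lemma 2 they contribute Σ_i p_i Σ_j (h_j − h_i), where j ranges over the neighbors of i along these edges. The inner sum vanishes at each q_k and equals −γ/w at each node of J, while p_t = 0. The contribution is −γP_J/w, which is at least −P_J/(wL) and hence at least −Δ/L.

A push from j ∈ J to i ∈ I raises F by α·min{p_j, Δ − p_i} ≥ αp_j(Δ − p_i)/Δ. If the state is not crowded, these gains total at least αwP_J = P_J/(wL), and they cancel the second group. This proves the first inequality.

For the second, the sum of the squared changes is at most Δ²(32w²α² + 2w(γ/w)² + 2Lγ²) ≤ 3Δ²/L. ■

**Theorem 4.** There are constants c > 0 and w₀ such that the following holds on the above network whenever w ≥ w₀ and T ≤ c·m·w²L. With probability at least 1/2, we have v ≤ v* − U throughout the execution, however large K is.

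For w ≤ L ≤ w² we have w²L = Θ(nm), and this range covers all densities from m = Θ(n) to m = Θ(n²). Thus Ω(nm²) pushes per iteration are necessary.

**Proof.** Take c ≤ 1/10. Number the iterations k = 0, 1, …, so that Δ = 2^(−k)U, and call the first 2 log w of them *early*.

Let β start at 1 and be divided by 1 − α/m at each push of an early iteration. Since (1 − α/m)^T ≥ 1 − c ≥ 2^(−1/6), we have β ≤ 2^((k+1)/6) in iteration k, and β ≤ w^(1/3) always.

By Lemma 7, the conditional expected decrease of βF in a push is at most βΔχ/(mL) in an early iteration, and at most 17βΔ/(mL) in a later one. Here β is the value after the push. Let Λ be the sum of these bounds over the whole execution. By Lemma 6,

$$\mathbb E\,\Lambda\le\sum_{k<2\log w}2^{(k+1)/6}\Big(\frac{5U}{L}+\frac{cwU}{2^{k}}\Big)+17c\,w^{7/3}\sum_{k\ge2\log w}\frac U{2^{k}}=O(cwU+w^{1/3}U).$$

Let M be the martingale whose increments are those of βF minus their conditional expectations. At all times βF ≥ 16wU − Λ + M. By Lemma 7, the variance of M is at most

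$$\sum_{k\ge0}2^{(k+1)/3}\cdot 3c\,w^2U^2\,4^{-k}=O(cw^2U^2).$$

Choose c small and w₀ large. The inequalities of Markov and Kolmogorov then show that, with probability at least 1/2, Λ ≤ 4wU and M never falls below −4wU. On this event, v* − v ≥ F ≥ 8w^(2/3)U ≥ U at all times. ■

## 5. Refinements

We describe three consequences of the analysis:

1. Obtain an exact integral flow.
2. Use one list of pushes for all capacities.
3. Keep the usual treatment of the source.

The first requires a final rounding step, which is standard and is not blind.

**Corollary 1.** Let the capacities and U be integers, and take Q = 2m + 6, T = 640nmQ and K = 1 + ⌈log U⌉ + ⌈log(160Qn)⌉. The algorithm makes O(nm² log(nU)) pushes. With probability at least 1 − Ke^(−m), it ends with v* = ⌈v⌉, and O(nm) further operations give an integral maximum flow.

**Proof.** On the event of Theorem 3, the algorithm ends with D ≤ 1/(4√n). Let σ be the net outflow of s. Then Γ = (σ − v*) − 2(v − v*), and each difference is at most √n D in absolute value. Hence Γ ≤ 3/4, which gives v* = ⌈v⌉.

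Make x a circulation by adding artificial edges that carry v from t to s, and e_i from each internal node i to s. No node meets exactly one edge with fractional flow. While fractional edges remain, we can therefore find a cycle of them in O(n) steps. Send flow around it, in a direction that does not increase the affine function Γ, until some edge becomes integral.

Every edge stays between the floor and the ceiling of its initial flow, so x remains a preflow. After O(m) cycles it is integral and has Γ < 1. Thus Γ = 0. ■

The failure probability in Theorem 3 is small enough to give a flow analogue of a sorting network.

**Corollary 2.** For each graph G and integer U ≥ 1 there is a fixed list of O(nm² log(2U) log(nU)) restrained pushes that ends with Γ < 1 for every assignment of capacities from {0, 1, …, U} to the arcs.

**Proof.** Take Q = ⌈Cm log(2U)⌉, with T and K defined from Q as in Corollary 1. For a sufficiently large absolute constant C, we have (U + 1)^m · K · e^(m+6−Q) ≤ 1/2. At least half of the possible lists therefore succeed on all assignments at once. ■

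Finally, the convention e_s = Δ/2 is needed only to return excess to the source. Suppose that we instead saturate the arcs leaving s at the outset, as Ahuja and Orlin do, and treat every draw of an arc incident to s as idle.

**Corollary 3.** Theorem 3 holds for this variant, with D redefined as the distance to the set of preflows that saturate the source arcs and have value v*.

**Proof.** Redefine Γ as v* − v. Augmenting along shortest residual paths from nodes with excess to t, until none remain, reaches a preflow of value v*. The paths have total weight Γ, so Lemma 3 holds.

In Lemma 4, z now vanishes on the edges at s. If e*_i denotes the excess in x*, then Σ(e_i − e*_i) = Γ. Consequently

$$\sum z_{ij}a_{ij}=\sum_i p_i(e_i^*-e_i)\le\Delta\sum_i e_i^*-\Delta\sum_i e_i+\frac{n\Delta^2}4=-\Delta\Gamma+\frac{n\Delta^2}4 .$$

This is at least as strong as the earlier estimate. The rest of the proof is unchanged. ■

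## 6. Future Directions

Our blind pushes approach a maximum flow but need not reach one. We do not know whether a blind program of polynomial length can end at an exact maximum flow for all integer capacities bounded by U. Corollary 2 is also nonconstructive, and an explicit order of the arcs would be of interest.

Theorem 4 concerns uniform sampling with regular halving. Other blind programs, such as those that vary the cap from one push to the next, may be shorter.

For greedy programs, Theorem 2 excludes polynomial length. It leaves open whether the true length for general capacities is quasi-polynomial or exponential.

## References

Ahuja, R.K., and J.B. Orlin. 1989. A Fast and Simple Algorithm for the Maximum Flow Problem. *Oper. Res.* 37, 748–759.

Ahuja, R.K., J.B. Orlin, and R.E. Tarjan. 1989. Improved Time Bounds for the Maximum Flow Problem. *SIAM J. Comput.* 18, 939–954.

Awerbuch, B., and T. Leighton. 1993. A Simple Local-Control Approximation Algorithm for Multicommodity Flow. *Proc. 34th FOCS*.

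Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum Flow and Minimum-Cost Flow in Almost-Linear Time. *Proc. 63rd FOCS*.

Edmonds, J., C.K. Poon, and D. Achlioptas. 1999. Tight Lower Bounds for st-Connectivity on the NNJAG Model. *SIAM J. Comput.* 28, 2257–2284.

Ene, A., and H.L. Nguyen. 2015. Random Coordinate Descent Methods for Minimizing Decomposable Submodular Functions. *Proc. 32nd ICML*.

Ene, A., H.L. Nguyen, and L.A. Végh. 2017. Decomposable Submodular Function Minimization: Discrete and Continuous. *Advances in Neural Information Processing Systems* 30.

Eppstein, D. 2023. Lower Bounds for Non-Adaptive Shortest Path Relaxation. *Proc. WADS*.

Goffin, J.-L. 1977. On Convergence Rates of Subgradient Optimization Methods. *Math. Programming* 13, 329–347.

Goldberg, A.V., and R.E. Tarjan. 1988. A New Approach to the Maximum-Flow Problem. *J. ACM* 35, 921–940.

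Hajek, B. 1982. Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications. *Adv. Appl. Probab.* 14, 502–525.

Hertrich, C., and L. Sering. 2023. ReLU Neural Networks of Polynomial Size for Exact Maximum Flow Computation. *Proc. IPCO*.

Karzanov, A.V. 1974. Determining the Maximal Flow in a Network by the Method of Preflows. *Soviet Math. Dokl.* 15, 434–437.

Orlin, J.B., and X.-Y. Gong. 2019. A Fast Max Flow Algorithm. arXiv:1910.04848.

Poon, C.K. 1993. Space Bounds for Graph Connectivity Problems on Node-Named JAGs and Node-Ordered JAGs. *Proc. 34th FOCS*.

Spitzer, F. 1970. Interaction of Markov Processes. *Adv. Math.* 5, 246–290.
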